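# TASK COMPLETION WITHOUT ADDITIVITY: A CAPACITY THRESHOLD FOR RECOVERING TASK-RELEVANT FACTORS

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction head can read its factors from separate slots of a representation, or it can undo a mixture internally. Task-based identifiability results exclude the second option by requiring additive or sparse heads. We show that a bound on the capacity of the head suffices, and we determine the critical bound up to constants. Consider a task that uses an $m$-dimensional factor through a randomly perturbed feature of smoothness $\alpha$, with arbitrary smooth interactions among factors. Suppose that the environments and the other tasks locally determine the factors of this task, and that all contrasts are fitted to accuracy $\epsilon$. If the head class has metric entropy below $c\,\epsilon^{-m/\alpha}$, then every representation of moderate width and bounded dependence stores the factor in one slot, up to a short list of candidates. The encoder may be discontinuous, stochastic, or overparameterized. With entropy $C\epsilon^{-m/\alpha}$, a completely mixed representation fits exactly. We also count the tasks needed to complete an environment and derive guarantees for selective editing and approximate risk minimization.

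## 1 Introduction

Whether a task forces factors apart depends on the predictor placed on top of them. Suppose that grasp success depends on the shape and position of an object. A powerful head can recover shape from any invertible mixture of the two, so success at the task says little about the representation. A weak head may need shape to be stored in one place. We ask how weak the head has to be.

Existing answers prescribe a form. They use conditionally factorized priors (Hyvärinen et al., 2019; Khemakhem et al., 2020), sparse task supports (Lachapelle et al., 2023; Zheng et al., 2026; Park et al., 2026), or vanishing cross-derivatives (Brady et al., 2025; Matthes et al., 2026). Our starting point is Task-Completed Identifiability (TCI; Anonymous, 2026), where task responses supply constraints that the environments lack. TCI assumes additive natural parameters, an exact fit, and a smooth invertible decoder. Its rank condition needs at least $m(m+3)/2$ contrasts per relevant factor.

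We replace these restrictions with a comparison of two description lengths. A generic feature of smoothness $\alpha$ takes about $\epsilon^{-m/\alpha}$ nats to describe. If its factor occupies one slot, that slot can evaluate the feature, and the head needs to know nothing about it. We prove that if the factor is spread over several slots, the head must hold a constant fraction of the description. This holds even though each slot may compute arbitrary functions and may know the entire task.

**Contributions.** **(i)** We prove matching bounds on the head capacity at which tasks stop identifying their factors (Section 3.1). **(ii)** We give a first-order criterion for completing an environment and derive consequences for selective use (Section 3.2). **(iii)** We show that small excess risk and bounded total correlation suffice to apply the result (Section 4).

## 2 Problem Setup

### 2.1 Latent Model and Contrasts

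Vector norms are maximum norms. The latent state $S=(S_1,\dots,S_d)$ has $d\ge2$ factors in $[0,1]^m$ and a bounded density. The factors may be dependent, and we assume nothing about how the observation $X$ is generated.

As in TCI, $\Psi_A(s)$ collects the environmental contrasts $\log p(s\mid u)/p(s\mid u_0)$. Each task $\tau\in[T]$ contributes one scalar contrast $\eta_\tau$, such as a logit or a conditional mean. A task with relevance set $I_\tau$ has the form

$$\eta_\tau(s)=\gamma_\tau\big(s_{I_\tau},\,(r_{\tau j}(s_j))_{j\in I_\tau}\big).\tag{1}$$

Here $\gamma_\tau$ is any $C^1$ function with nonvanishing derivative in each feature $r_{\tau j}$. TCI takes $\gamma_\tau$ to be the sum of the features. We write $\Psi=(\Psi_A,\eta_1,\dots,\eta_T)\in\mathbb R^q$, $I_*=\bigcup_\tau I_\tau$, and $N_*=[d]\setminus I_*$.

The features are independent random functions in a Hölder ball of smoothness $\alpha>1$. They carry fresh detail at every scale: for $0<h\le1$, points $x_1,\dots,x_M$ at mutual distance at least $h$, any values $y_i$, and any $\xi>0$,

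$$\Pr\big(|r_{\tau j}(x_i)-y_i|\le\xi\ \text{ for all } i\big)\le (R\xi/h^{\alpha})^M.\tag{2}$$

An arbitrarily small random perturbation of any $C^\alpha$ function has this property for some $R$. Appendix A gives the construction and the formal Assumptions 1–2.

### 2.2 Approximate Fits and Split Factors

A *representation* is any random vector $Z=(Z_1,\dots,Z_k)\in[0,1]^w$ defined jointly with $S$. It has $k$ slots of total width $w$. All computation within a slot counts as part of the representation.

A *head class* $\mathcal H$ is a set of $L$-Lipschitz maps $[0,1]^w\to\mathbb R^q$, with $L\ge1$. Its *capacity* $\mathsf H(\epsilon)$ is the logarithm of the size of a smallest subset that approximates every member uniformly within $\epsilon$.

A pair $(Z,g)$ with $g\in\mathcal H$ is an *$(\epsilon,\delta,B)$-fit* if there are an event $E$ with $P(E)\ge1-\delta$ and a product probability measure $\Pi=\bigotimes_a\Pi_a$ such that

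$$\|g(Z)-\Psi(S)\|\le\epsilon\ \text{ on }E,\qquad P(E,\ Z\in\cdot\,)\le B\,\Pi.\tag{3}$$

Independent slots have $B=1$. The class $\mathcal H$ is fixed before the features are drawn, while $Z$, $g$, $E$ and $\Pi$ may depend on them arbitrarily. We write $P$ for probability over data and $\Pr$ for probability over features.

We measure mixing by letting each slot make $W$ guesses at the factor:

$$\operatorname{Split}_j(Z;h,W)=\inf_{\rho}\ P\Big(\min_{a\le k,\ l\le W}\|S_j-\rho_{al}(Z_a)\|>h\Big).\tag{4}$$

The infimum runs over measurable maps $\rho_{al}$. A small value means that one slot and $\log(kW)$ nats of advice locate a factor that takes $m\log(1/h)$ nats to specify. We call $S_j$ *fully split* if $\operatorname{Split}_j(Z;h,W)\to1$ whenever $Wh\to0$.

## 3 Identification under a Capacity Constraint

### 3.1 Leave-One-Out Rank and the Threshold

Let $\Psi_{-\tau}$ be $\Psi$ with $\eta_\tau$ removed. Task $\tau$ satisfies the *Leave-One-Out Rank Condition* (LRC) if, on an open set of full Lebesgue measure, the rank of $D\Psi_{-\tau}$ is locally constant and

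$$\operatorname{rank}D\Psi_{-\tau}-\operatorname{rank}D_{I_\tau^c}\Psi_{-\tau}=m|I_\tau|.\tag{5}$$

Equivalently, every vector in $\ker D\Psi_{-\tau}$ vanishes on $I_\tau$. Thus the other contrasts locally preserve the information used by task $\tau$. They may mix it in any way, and no second derivatives are involved.

**Theorem 1 (Capacity threshold).** *Let Assumptions 1–2 hold.*

*(i) Fix $\tau$ and $j\in I_\tau$, condition on all features except $r_{\tau j}$, and suppose that $\tau$ satisfies LRC. For every $\delta\in(0,1)$, $B\ge1$ and $k$, there are $c,C>0$ with the following property. Let $0<\epsilon\le1$ and $\ell=\log(2L/\epsilon)$, and let $\mathcal H$ be any head class, of any width $w$ and Lipschitz constant $L$, with*

$$\mathsf H(\epsilon)+(w\ell)^2\le c\,\epsilon^{-m/\alpha}.\tag{6}$$

*Then, with probability at least $1-\exp(-c\,\epsilon^{-m/\alpha})$ over $r_{\tau j}$, every $(\epsilon,\delta,B)$-fit satisfies*

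$$\operatorname{Split}_j\big(Z;\ C\epsilon^{1/\alpha},\ Cw\ell\big)\le2\delta.\tag{7}$$

*(ii) Let $S=G(Z)$ for any fixed Lipschitz map $G:[0,1]^w\to[0,1]^{dm}$. There is a head class with $\mathsf H(\epsilon)\le C'\epsilon^{-m/\alpha}$ for all $\epsilon\le1$ that, for every realization of the features, contains a head with $g(Z)=\Psi(S)$. One can choose $Z$ so that this is a $(0,0,B)$-fit for a finite $B$ and every factor is fully split.*

Part (i) also holds simultaneously for all factors of tasks that satisfy LRC almost surely (Appendix B.1). Its resolution and list size are optimal up to logarithmic factors (Appendix C.2).

Fits below the threshold exist. After rescaling, the slots $Z_a=(S_a,(r_{\tau a}(S_a))_\tau)$ fit exactly with one fixed head. Additive learners also use one fixed head, the sum, so they have $\mathsf H=0$. Heads that depend $L$-Lipschitz on $p$ parameters in $[0,1]$ have $\mathsf H(\epsilon)\le p\ell$. Hence Eq. (6) admits arbitrary neural heads with up to order $\epsilon^{-m/\alpha}/\ell$ parameters. For small $\epsilon$, it also admits whole Hölder balls of heads of smoothness above $w\alpha/m$.

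**Why a small head cannot unmix.** Sample $n$ values of each slot and form all $n^k$ combinations. By bounded dependence, a constant fraction of them resemble real data, so the head is accurate there. Under LRC, each accurate output reveals a point on the graph of $r_{\tau j}$. If no slot localizes $S_j$, these points spread over a constant fraction of its range, although the samples cost only $nw\ell$ nats to record. The head and the samples then describe the feature more briefly than Eq. (2) allows. Appendix B.1 gives the proof.

### 3.2 Completion and Selective Use

Let $V(s)$ be the projection of $\ker D\Psi_A(s)$ onto the relevant factors. For $J\subseteq I_*$, let $\nu_J(s)$ be the dimension of the subspace of $V(s)$ supported on $J$. It counts the directions in $J$ that the environments miss.

**Proposition 1 (Tasks needed for completion).**

*(a) Suppose that $\operatorname{rank}D_{N_*}\Psi_A$ is locally constant on an open set of full measure, as it is for analytic $\Psi_A$. Suppose also that, for almost every $s$, each nonempty $J\subseteq I_*$ meets at least $\nu_J(s)+1$ of the sets $I_\tau$. Then almost surely every task satisfies LRC.*

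*(b) Suppose instead that, almost surely, $D\Psi$ has rank $q\ge2$ almost everywhere. Then there is one affine head that almost surely admits, for every $\delta>0$, a $(0,\delta,B)$-fit with finite $B$ in which every factor is fully split.*

For example, let every task use all relevant factors. Let the environmental contrasts be analytic with linearly independent gradients, and let $\nu=\dim V$ almost everywhere. Then $\nu+1$ tasks suffice, whereas $T\le\nu$ falls under (b) whenever $q\ge2$. Without environments the count is $m|I_*|+1$, compared with at least $m(m+3)|I_*|/2$ in TCI.

A wide slot can hold several factors. A slot of intrinsic dimension $m$, such as a Lipschitz image of $[0,1]^m$, cannot.

**Corollary 1 (Distinct factors use distinct slots).** *Let Theorem 1(i) apply to factors $i\ne j$, with resolution $h\ge\epsilon$ and list size $W$. Suppose that the range of $Z_a$ is covered by $Ah^{-m}$ balls of radius $h$. Then the probability that slot $a$ guesses both $S_i$ and $S_j$ within $h$ is at most $2\delta+CW\sqrt{AL^{2m}h^m}$.*

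For smooth generative models the lists disappear, and we obtain a quantitative form of the factor correspondence in TCI.

**Corollary 2 (Selective editing).** *Let $\widehat S\in[0,1]^{dm}$ have density at least $1/A$. Let $S=G(\widehat S)$, where $\|G\|_{C^2}\le A$ and $\|(DG)^{-1}\|\le A$, and let each of $d$ slots $Z_a$ be a function of $\widehat S_a$. Suppose that $\operatorname{Split}_j(Z;h,W)\le2\delta$ for all $j\in I_*$, and put $\lambda=\delta^{1/(dm)}+\sqrt{Wh}$. There are $c,C>0$, depending only on $A,d,m$, such that if $\lambda\le c$, then*

$$\sup_{\widehat s}\ \|G_j(\widehat s)-\rho_j(\widehat s_{\pi(j)})\|\le C\lambda\qquad(j\in I_*)\tag{8}$$

*for an injective $\pi:I_*\to[d]$ and some maps $\rho_j$.*

Editing any learned factors other than $\pi(j)$ therefore moves $S_j$ by at most $2C\lambda$. For exact fits with $\mathsf H(\epsilon)=o(\epsilon^{-m/\alpha})$, this bound is almost surely zero when every task satisfies LRC (Appendix B.5).

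## 4 Estimation by Approximate Risk Minimization

The definition of a fit can be checked through two training quantities. Let the environment $U$ be finite and the tasks binary, with logits $\eta_\tau$. Let $Z$ be conditionally independent of $(U,Y_{1:T})$ given $S$, as for a possibly random encoder of a noisy view of $S$.

Use the outputs of $g$ as logits for $U$ and the $Y_\tau$, adding the prior log-odds for $U$. Let $\Delta$ bound the excess of the summed cross-entropy risk over that of an oracle that sees $S$. Let $\kappa$ bound the total correlation $\mathrm{KL}(P_Z\,\|\bigotimes_aP_{Z_a})$.

**Proposition 2 (From risk to fit).** *If the heads are uniformly bounded, there is $C_0$ such that, for every $\delta\in(0,1)$, the pair $(Z,g)$ is a $\big(\sqrt{C_0\Delta/\delta},\ \delta,\ e^{2(\kappa+1)/\delta}\big)$-fit.*

At a target excess risk $\Delta$, the critical capacity therefore has order $\Delta^{-m/(2\alpha)}$, and the resolution has order $\Delta^{1/(2\alpha)}$. Theorem 1 is uniform over fits, so it covers any training procedure that reaches the target. The total correlation needs only to stay bounded.

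## 5 Discussion and Conclusion

A task whose inputs are already determined by the other contrasts adds no information about the latent state. It nevertheless forces its factors into single slots, as long as the head is too small to store its features. Additivity is the zero-capacity case of this effect, which persists up to capacity of order $\epsilon^{-m/\alpha}$ and no further.

**Limitations.** The theorem concerns randomly perturbed features of finite smoothness. It does not cover fixed simple tasks such as quadratic logits, where the deterministic condition of TCI can apply. The constants depend on the conditioning of the contrasts and the size of the perturbation. Observation noise limits the attainable $\epsilon$, and we do not analyze optimization.

**Future work.** We do not know whether the width term in Eq. (6) is optimal. It has the same square-root form as the communication bound discussed in Appendix C.1. Deterministic class labels, which reveal only decision boundaries, also remain open.

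## A Assumptions and Local Readouts

### A.1 Model Class

**Assumption 1 (Latent law and contrasts).** The density of $S$ is at most $\bar p$. The map $\Psi_A$ is $C^1$ on $[0,1]^{dm}$. Each $\gamma_\tau$ is $C^1$ on $[0,1]^{m|I_\tau|}\times[-R,R]^{|I_\tau|}$, and its derivative in each feature argument is nowhere zero. None of these objects depends on the features.

**Assumption 2 (Features).** Fix a noninteger $\alpha>1$ and $R\ge1$. The features are independent. Their sup norms, Lipschitz constants and $C^\alpha$ norms are at most $R$, and they satisfy Eq. (2). For each $x$, the vector $(r_{\tau j}(x),\nabla r_{\tau j}(x))$ has a density.

The last clause is used only for Proposition 1 and the example that follows it.

To construct such features, take any $r_0\in C^\alpha$ and $\varsigma>0$. Let $\phi$ be smooth, supported in $(-1,1)^m$, and equal to one on $[-\frac12,\frac12]^m$. With independent coefficients $\omega$ uniform on $[-1,1]$, put

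$$r(x)=r_0(x)+\varsigma\Big(\omega_0+\sum_{i\le m}\omega_ix_i+\sum_{l\ge0}2^{-l\alpha}\sum_{b\in\mathbb Z^m}\omega_{lb}\,\phi(2^lx-b)\Big).$$

The $n$th derivatives of level $l$ are $O(2^{-l(\alpha-n)})$. Using $n=\lfloor\alpha\rfloor$ and $n=\lfloor\alpha\rfloor+1$ bounds the $C^\alpha$ norm. The affine term gives the density clause.

For Eq. (2), choose $l$ with $h/4<2^{-l}\le h/2$. Each $x_i$ has a level-$l$ bump that equals one there and vanishes at the other points. Conditioning on all remaining coefficients bounds the probability by $(4^\alpha\xi/(\varsigma h^\alpha))^M$.

### A.2 Reading a Factor and Its Feature from the Contrasts

**Lemma 1 (Local readouts).** *In the setting of Theorem 1(i), write $r=r_{\tau j}$. There are $\Lambda\ge1$ and boxes $\mathcal R_1,\dots,\mathcal R_K$ whose union contains $S$ with probability at least $1-\delta/2$. Each box has $\Lambda$-Lipschitz maps $t:\mathbb R^q\to[0,1]^m$ and $v:\mathbb R^q\to\mathbb R$ such that, for all $s$ in the box and all realizations of $r$,*

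$$t(\Psi(s))=s_j,\qquad v(\Psi(s))=r(s_j).$$

*The boxes and maps do not depend on $r$.*

*Proof.* Put $J=I_\tau$ and $\Phi=\Psi_{-\tau}$. Near a point of the open set in LRC, select a maximal family $\Phi'$ of components with independent differentials. Complete it to $C^1$ coordinates $(\Phi',y)$ that range over a box. Constant rank gives $\ker D\Phi'=\ker D\Phi$, so Eq. (5) gives $\partial_ys_J=0$. Hence $s_J$ is a $C^1$ function of $\Phi'$, and

$$\|s_J-s'_J\|\le\Lambda_0\|\Phi(s)-\Phi(s')\|\tag{9}$$

on a small box with rational corners around the point. There are countably many such boxes, and their union has probability one. Finitely many of them therefore suffice, with a common $\Lambda_0$.

Write $\eta_\tau(s)=\gamma(s_J,r(s_j))$. The function $\gamma$ is Lipschitz in its first argument, and its derivative in the second is bounded away from zero. Together with Eq. (9), this shows that $(s_j,y)$ is a Lipschitz function of $(\Phi(s),\gamma(s_J,y))$ for $s$ in a box and $|y|\le R$. Extend each coordinate of this function to $\mathbb R^q$ with the same Lipschitz constant, and clamp the first $m$ coordinates to $[0,1]$. □

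## B Proofs of the Threshold and Selectivity Results

### B.1 Below the Threshold

*Proof of Theorem 1(i).* Take $K$ and $\Lambda$ from Lemma 1. Define

$$\theta=\frac{\delta}{4K},\qquad \beta=\frac\theta B,\qquad \epsilon'=3\Lambda(1+R)\epsilon,\qquad h=\Big(\frac{12R\epsilon'}{\beta}\Big)^{1/\alpha},$$

$$\sigma=\frac{\bar p\,(6h)^m}{\theta},\qquad N=\frac{\beta}{24\sigma},\qquad W=\Big\lceil\frac{192\,kw\ell}{\beta}\Big\rceil,\qquad n=\Big\lceil\frac{k}{W\sigma}\Big\rceil.$$

Both $N$ and $1/\sigma$ are constant multiples of $\epsilon^{-m/\alpha}$, and $W=O(w\ell)$. Since $w\ell\ge\log2$, Eq. (6) with small $c$ also forces $\epsilon$ to be small. We can therefore choose $c$ so that

$$h\le1,\qquad W\le\sigma^{-1/2},\qquad \mathsf H(\epsilon)\le N/4,\qquad \log K\le N/4.$$

It follows that

$$3\Lambda\epsilon\le h^\alpha\le h,\qquad \frac{k}{nW}\le\sigma,\qquad \frac{k^2}{n^2}\le\sigma,\qquad nw\ell\le\frac{2kw\ell}{W\sigma}\le\frac N4.\tag{10}$$

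Fix a smallest $\epsilon$-net $\mathcal H_0\subseteq\mathcal H$. Fix also a set $\mathcal G\subset[0,1]$ of at most $e^\ell$ points that approximates every point of $[0,1]$ within $\epsilon/L$. Steps 1–3 apply to an arbitrary realization of $r$, an arbitrary fit, and one box $\mathcal R$ with readouts $t,v$.

**Step 1: Rounding.** Round each coordinate of $Z$ to $\mathcal G$ to obtain $\bar Z$. Replace $\Pi$ by its image under rounding. This is still a product measure, and $P(E,\bar Z\in\cdot)\le B\Pi$.

Choose $g_0\in\mathcal H_0$ within $\epsilon$ of $g$, and put $\hat t=t\circ g_0$ and $\hat v=v\circ g_0$. Call $z\in\mathcal G^w$ *consistent* if

$$|r(\hat t(z))-\hat v(z)|\le\epsilon'.$$

On $E$ we have $\|g_0(\bar Z)-\Psi(S)\|\le3\epsilon$. So on $E'=E\cap\{S\in\mathcal R\}$, both $\|\hat t(\bar Z)-S_j\|$ and $|\hat v(\bar Z)-r(S_j)|$ are at most $3\Lambda\epsilon\le h$. Since $r$ is $R$-Lipschitz, $\bar Z$ is consistent on $E'$.

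**Step 2: The lists.** For $x\in[0,1]^m$, define

$$p_0(x)=\Pi\{z':\|\hat t(z')-x\|<h\},\qquad p_a(x\mid z_a)=\Pi_{-a}\{z'_{-a}:\|\hat t(z_a,z'_{-a})-x\|<h\}.$$

Let the list of $z_a$ be a maximal $2h$-separated subset of $\{x:p_a(x\mid z_a)>1/W\}$. The open $h$-balls around its points are disjoint, so it has at most $W$ points. By maximality, every point of that set is within $2h$ of the list. In the same way, $\{p_0>\sigma\}$ is covered by at most $1/\sigma$ balls of radius $2h$.

Call $z$ *diffuse* if it is consistent, $p_0(\hat t(z))\le\sigma$, and $p_a(\hat t(z)\mid z_a)\le1/W$ for every $a$. On $E'$, at least one of three events occurs:

- $S_j$ is within $3h$ of the list of some $\bar Z_a$.
- $S_j$ lies in one of at most $1/\sigma$ fixed balls of radius $3h$. This has probability at most $\bar p(6h)^m/\sigma=\theta$.
- $\bar Z$ is diffuse.

Consequently,

$$P\big(E',\ S_j\text{ is farther than }3h\text{ from every list}\big)\le\theta+B\,\Pi(\text{diffuse}).\tag{11}$$

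**Step 3: Diffuse mass yields a short description.** A *grid* consists of $n$ rounded values for each slot, with repetitions allowed. Its *nodes* are the $n^k$ combinations, indexed by $[n]^k$. Let $\mu$ be the uniform measure on nodes. There are at most $e^{nw\ell}$ grids.

The *crowding* of a node $z$ is $\mu\{z':\|\hat t(z')-\hat t(z)\|<h\}$. A node is *informative* if it is consistent and its crowding is at most $6\sigma$. We claim that

$$\Pi(\text{diffuse})\ge\beta\quad\Longrightarrow\quad\text{some grid has }\mu(\text{informative})\ge\beta/2.\tag{12}$$

Draw the values for each slot $a$ independently from $\Pi_a$. Every node then has law $\Pi$. Fix an index $\mathbf i\in[n]^k$, condition on its node being a diffuse point $z$, and draw a second index $\mathbf i'$ uniformly. We bound the chance that the second node satisfies $\|\hat t(z')-\hat t(z)\|<h$.

- If the indices agree in no position, this chance is $p_0(\hat t(z))\le\sigma$.
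- They agree exactly in position $a$ with probability at most $1/n$. The chance is then $p_a(\hat t(z)\mid z_a)\le1/W$.
- They agree in two or more positions with probability at most $k^2/n^2$.

By Eq. (10), the conditional expected crowding is at most $\sigma+k/(nW)+k^2/n^2\le3\sigma$. By Markov's inequality, the node is informative with conditional probability at least $1/2$. The expectation of $\mu(\text{informative})$ is thus at least $\beta/2$, which proves Eq. (12).

**Step 4: Short descriptions are unlikely.** Now fix a box, a head $g_0\in\mathcal H_0$ and a grid, and let $r$ be random. The maps $\hat t,\hat v$ and the measure $\mu$ do not depend on $r$.

Draw $M=\lceil N\rceil$ nodes independently from $\mu$. Let $F$ be the event that all of them are consistent and their $\hat t$-values are at mutual distance at least $h$. Conditioning on the nodes and applying Eq. (2) bounds the probability of $F$ by

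$$(R\epsilon'/h^\alpha)^M=(\beta/12)^M.$$

Next condition on an $r$ for which $\mu(\text{informative})\ge\beta/2$. Suppose that the nodes drawn so far are informative. Each of them excludes mass at most $6\sigma$. The next node is therefore informative and separated from all of them with probability at least

$$\beta/2-6\sigma(M-1)\ge\beta/4.$$

Thus $F$ has conditional probability at least $(\beta/4)^M$. Comparing the two bounds gives

$$\Pr\big(\mu(\text{informative})\ge\beta/2\big)\le3^{-M}\le e^{-N}.\tag{13}$$

**Step 5: All fits at once.** Take a union bound in Eq. (13) over boxes, heads in $\mathcal H_0$ and grids. The total probability is at most

$$K\exp\big(\mathsf H(\epsilon)+nw\ell-N\big)\le e^{-N/4}.$$

Outside this event, Eq. (12) gives $\Pi(\text{diffuse})<\beta$ for every fit and every box. The right side of Eq. (11) is then at most $2\theta$. Merging the lists of the $K$ boxes yields

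$$\operatorname{Split}_j(Z;3h,KW)\le\delta+\delta/2+2K\theta=2\delta.$$

This is Eq. (7). Decreasing $c$ so that $c\,\epsilon^{-m/\alpha}\le N/4$ gives the stated probability. □

**Several factors.** The constants depend on the conditioned features only through $K$ and $\Lambda_0$. For fixed rational boxes, Eq. (9) is a closed condition on those features. Suppose that LRC holds almost surely. Then for any $\xi>0$, some deterministic $K$ and $\Lambda_0$ are valid with probability at least $1-\xi/d$. A union bound gives Eq. (7) for all factors concerned, with deterministic constants and probability at least $1-\xi-d\exp(-c\,\epsilon^{-m/\alpha})$.

### B.2 Above the Threshold

**Lemma 2 (A criterion for full splitting).** *Let $S_{j,1}$ be the first coordinate of $S_j$. If $(Z_a,S_{j,1})$ has a Lebesgue density for every $a$, then $S_j$ is fully split.*

*Proof.* The law of $(Z_a,S_{j,1})$ is absolutely continuous with respect to $P_{Z_a}\otimes\mathrm{Leb}$. Under the latter measure, the set where one of $W$ guesses is within $h$ of $S_{j,1}$ has mass at most $2Wh$. Its probability therefore tends to zero with $Wh$, uniformly over the guesses. □

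*Proof of Theorem 1(ii).* Let $\mathcal H$ consist of the maps $\Psi\circ G$ as the features range over the ball in Assumption 2. These maps are uniformly Lipschitz, and they depend on the features in a Lipschitz way in sup norm. A bounded subset of $C^\alpha([0,1]^m)$ has sup-norm metric entropy $O(\epsilon^{-m/\alpha})$ (Kolmogorov & Tikhomirov, 1959). This gives the capacity bound, and the true features give an exact fit.

For the last claim, let $Z$ be a generic invertible affine image of $S$ inside $[0,1]^{dm}$, cut into $d$ slots of width $m$. Let $G$ be the inverse map followed by clamping. Then $Z$ has a bounded density, so Eq. (3) holds with $\Pi$ uniform. Each $(Z_a,S_{j,1})$ is an affine image of $S$ of rank $m+1$, so Lemma 2 applies. □

### B.3 Completion of the Environment

We use Rado's theorem in defect form (Perfect, 1969). For subspaces $U_1,\dots,U_n$ of a finite-dimensional vector space, the largest dimension spanned by vectors $u_i\in U_i$ is

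$$\min_{\mathcal T\subseteq[n]}\Big(\dim\sum_{i\in\mathcal T}U_i+n-|\mathcal T|\Big).$$

Over the reals, almost every choice attains it, because a nonzero minor is a nonzero polynomial.

*Proof of Proposition 1.* (a) Fix $\tau$ and a point $s$ at which the hypothesis holds. For $\tau'\ne\tau$, let $U_{\tau'}\subseteq V(s)^*$ consist of the restrictions of covectors supported on $I_{\tau'}$.

Given a set $\mathcal T$ of these tasks, let $J$ be the relevant factors that none of them uses. Then $\dim\sum_{\mathcal T}U_{\tau'}=\dim V-\nu_J$. If $J$ is nonempty, at least $\nu_J$ tasks other than $\tau$ meet $J$, and they lie outside $\mathcal T$. Hence almost every choice of covectors spans $V^*$.

Given the feature values at $s$, the gradients $\nabla\eta_{\tau'}(s)$ are independent and have densities on their supports, by Assumptions 1–2. So almost surely every vector in $\ker D\Psi_{-\tau}(s)$ vanishes on $I_*$. Equivalently,

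$$\operatorname{rank}D\Psi_{-\tau}(s)=m|I_*|+\operatorname{rank}D_{N_*}\Psi_A(s).$$

By Fubini's theorem, almost surely this holds for almost every $s$. The right side is always an upper bound, and rank is lower semicontinuous. Equality therefore persists near each such point where the right side is locally constant. This proves LRC.

(b) Put $Z=Q\Psi(S)$ for an invertible $q\times q$ matrix $Q$. Rescale it into $[0,1]^q$ using a uniform bound on $\Psi$, and use scalar slots. One affine head recovers $\Psi(S)$.

A $C^1$ map that is a submersion almost everywhere sends absolutely continuous laws to absolutely continuous laws. Thus $Z$ has a density $f$, and $E=\{f(Z)\le B\}$ satisfies Eq. (3) for large $B$.

At a point where $D\Psi$ has rank $q$, the rows $Q_a$ with $Q_aD\Psi\in\operatorname{span}(ds_{j,1})$ form a subspace of dimension at most $1<q$. By Fubini's theorem, for almost every $Q$, almost surely every map $s\mapsto(Z_a,s_{j,1})$ has rank two almost everywhere. Lemma 2 applies. □

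### B.4 Separation of Factors

*Proof of Corollary 1.* Fix one box from Lemma 1 for each factor, with readouts $t_i,t_j$. The map $\Gamma=(t_i,t_j)\circ g$ is $\Lambda L$-Lipschitz. When $E$ holds and $S$ lies in both boxes, $\Gamma(Z)$ is within $\Lambda h$ of $(S_i,S_j)$.

Let $z_a^*$ be the center of a covering ball that contains $z_a$, and put $\varrho=4\Lambda Lh$. Slot $a$ supplies $W^2$ pairs of guesses. If a pair $x$ is within $h$ of $(S_i,S_j)$, then $\|\Gamma(Z_a^*,Z_{-a})-x\|<\varrho$.

Call $x$ *heavy* for a center $z^*$ if $\Pi_{-a}\{\|\Gamma(z^*,\cdot)-x\|<\varrho\}>u$. By Eq. (3), success through a pair that is not heavy has probability at most $BW^2u$.

As in Step 2, the heavy points of all centers are covered by $Ah^{-m}/u$ balls of radius $2\varrho$. Success through a heavy pair therefore has probability at most $\bar pAh^{-m}(6\varrho)^{2m}/u$.

Optimize over $u$ and sum over pairs of boxes. The event that $E$ fails or $S$ misses one family of boxes adds at most $2\delta$. □

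### B.5 Selective Editing

*Proof of Corollary 2.* Write $|D_aG_j|$ for the largest absolute entry of a Jacobian block. Suppose that $|D_aG_j|\ge\zeta$ and $|D_bG_j|\ge\zeta$ at one point, with $a\ne b$ and $\zeta>0$. By the $C^2$ bound, the two entries stay at least $\zeta/2$ in absolute value on a subcube of side $c_1\zeta$.

For any slot $e$, one of these entries is a derivative along a coordinate outside $e$. Along that coordinate, $Z_e$ is constant and a component of $G_j$ is monotone with speed at least $\zeta/2$. On each such line in the subcube, the guesses of slot $e$ succeed on a set of length at most $4Wh/\zeta$. Comparing volumes and taking the infimum in Eq. (4) gives

$$(c_1\zeta)^{dm}\le2A\delta+d\,\frac{4Wh}{\zeta}\,(c_1\zeta)^{dm-1}.$$

Hence $\zeta\le C_1\lambda$. At every point, at most one block of $DG_j$ exceeds $C_1\lambda$.

We finish with the connectedness argument of TCI. The bound on $(DG)^{-1}$ ensures that some block of $DG_j$ is at least $c_2>0$ at each point. If $C_1\lambda<c_2$, the closed sets $\{|D_aG_j|\ge c_2\}$ partition the cube. One of them is therefore the whole cube, and we call its index $\pi(j)$.

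If $\pi(i)=\pi(j)$ for $i\ne j$, then $DG$ is within $O(\lambda)$ of a matrix with $2m$ rows supported on $m$ columns. That matrix is singular, which contradicts the inverse bound for small $\lambda$. Finally, define $\rho_j$ by setting all arguments of $G_j$ except $\widehat s_{\pi(j)}$ to zero. Integrating the small blocks along a segment gives Eq. (8). □

**Exact fits.** Let $\mathsf H(\epsilon)=o(\epsilon^{-m/\alpha})$ for a fixed head class, and let every task satisfy LRC almost surely. Apply Theorem 1(i) and the Borel–Cantelli lemma along $\epsilon=2^{-i}$, for all rational $\delta$ and integer $B$. Almost surely, every $(0,0,B)$-fit of the form in Corollary 2 has arbitrarily small $\lambda$. It therefore satisfies $G_j(\widehat s)=\rho_j(\widehat s_{\pi(j)})$ exactly.

## C Comparison with Prior Results and Further Analysis

### C.1 Relation to Earlier Work

| Approach | Main constraint | Relation to Theorem 1 |
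|---|---|---|
| TCI (Anonymous, 2026) | Additive contrasts and a second-order rank condition | We keep its combined contrasts and its treatment of nuisance factors. We allow interactions, approximate fits and arbitrary encoders, and require random features. |
| Auxiliary-variable ICA (Hyvärinen et al., 2019; Khemakhem et al., 2020) | Sufficient variation of a factorized prior | The environments need only help to preserve information. |
| Task sparsity (Lachapelle et al., 2023; Zheng et al., 2026; Park et al., 2026) | Minimal task supports | Every task may use every relevant factor. |
| Bounded interaction order (Brady et al., 2025; Matthes et al., 2026) | Vanishing cross-derivatives of a fixed order | No derivative of the head has to vanish. |

These results concern exact fits or exact optima. Resnick et al. (2019) hypothesized, for emergent languages, that compositionality is lost above some model capacity, but did not observe that limit in their experiments. Theorem 1 establishes such a limit in the present model.

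The proof draws on several earlier ideas. Comparing metric entropies to exclude representations of functions goes back to Vitushkin and Kolmogorov (see Vitushkin & Henkin, 1967). The closest precedent for Step 3 is the lower bound for generalized addressing (Babai et al., 2003; Pudlák et al., 1997). There, two players know a table of size $N$ and hold indices $x$ and $y$, and a referee must output entry $x+y$. Their messages for about $\sqrt N$ indices each reveal the table. In our setting the learner chooses the address map, and the conclusion describes every map that escapes the bound. Replacing a measure by a sample is Maurey's empirical method, and Step 4 follows the sampling proof of concentration by Impagliazzo & Kabanets (2010).

### C.2 Sharpness of the Hypotheses and Conclusion

**Independence does not raise the threshold.** Let $m=1$ and $d=2$, with $S$ uniform. Let $G$ be the time-$1/(4\pi)$ flow of the Hamiltonian $\sin(\pi z_1)\sin(\pi z_2)$. It is analytic and preserves the square and its area. Its derivative at the center is a rotation by $\pi/4$, so all entries of $DG$ are nonzero almost everywhere. Hence $Z=G^{-1}(S)$ has independent slots, both factors are fully split by Lemma 2, and Theorem 1(ii) applies with $B=1$.

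**Some bound on dependence is necessary.** Take $Z_1=\omega$ and $Z_2=\Psi(S)+\omega$, rescaled, where $\omega$ is independent of $S$ and uniform on $[0,1]^q$. One affine head fits exactly, and every factor is fully split by Lemma 2.

**The lists and resolution are nearly optimal.** Let $m=1$ and let $S$ be uniform. Write $S_j=(b+x)/n$, where $b\in\{0,\dots,n-1\}$ and $x\in[0,1)$ are independent. Put $b$ and $x$ in different slots, and give every other factor its own slot together with its features.

First, store with $x$ the features of factor $j$ at all $n$ points $(b'+x)/n$. A fixed Lipschitz head selects the right values, so the fit is exact with $w=O(n)$. As $h\to0$, lists of size $W\le n/2$ miss $S_j$ with limiting probability at least $1/2$. The list size must therefore be of order at least $w$.

Second, take $n$ of order $\epsilon^{-1/\alpha}$ and store with $b$ the Taylor coefficients of these features at $b/n$. A fixed head then has error at most $\epsilon$, at constant width. The guesses succeed with probability $O(Whn+W/n)$. So for $W=o(n)$, a small split probability requires $Wh$ to be of order at least $\epsilon^{1/\alpha}$.

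## D Excess Risk and Total Correlation

*Proof of Proposition 2.* By conditional independence, the excess risk is the sum of the expected KL divergences from the oracle's predictions to the learner's. All logits lie in a fixed compact set. On that set, the log-partition function in reference-category coordinates is strongly convex. Hence $\mathbb E\|g(Z)-\Psi(S)\|^2\le C_0\Delta/2$ for a suitable $C_0$. By Markov's inequality, the error exceeds $\sqrt{C_0\Delta/\delta}$ with probability at most $\delta/2$.

Let $\Pi=\bigotimes_aP_{Z_a}$ and $f=dP_Z/d\Pi$. Since $f\log f\ge-1$, we have $\mathbb E(\log f(Z))_+\le\kappa+1$. For $B=e^{2(\kappa+1)/\delta}$, it follows that $P(f(Z)>B)\le\delta/2$. Removing the two exceptional events leaves an event $E$ that satisfies Eq. (3). □
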